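\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\mean}{mean}

\title{Contractive Belief Propagation and Exactness on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Convex combination belief propagation converges on every graph because its update is a contraction, but it is not exact on trees. We study how much of this loss is necessary. Consider any local algorithm with bounded messages that contracts in some $\ell_p$ metric at a rate independent of the graph. We prove that its worst error on trees is at least the distance between its beliefs and those of any fixed point of loopy belief propagation, on any graph. For spin glass models with degrees at most $d$ and couplings at most $J$, this rules out exactness when $(d-1)\tanh J>1$. We then ask for exactness only on trees with at most $n$ nodes. When $(d-1)\tanh^2J<1$, we achieve it with self-tuning weights that give a Euclidean contraction with factor $1-\Omega(1/\log n)$ on all graphs of degree at most $d$. The threshold is sharp among algorithms with bounded Lipschitz constants. For these, the factor must be polynomially close to one when $(d-1)\tanh^2J>1$, and in the maximum metric already when $(d-1)\tanh J>1$.
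\end{abstract}

\section{Introduction}

Inference in a graphical model is tractable when the graph is a tree, where belief propagation (BP) computes exact marginals. The same local updates can be run on any graph. When there are cycles, however, they may oscillate or have several fixed points.

Grim and Felzenszwalb (2023) removed both problems with \emph{convex combination belief propagation} (CCBP) \cite{gf}. Their update is a contraction in a maximum metric, with a factor that depends on neither the graph nor the potentials. They also point out a drawback: the beliefs are no longer exact on trees. This paper asks whether a better contraction could remove the drawback. We allow other weights, larger messages, nonlinear updates, memory and other metrics.

Our first result is a lower bound for \emph{stable} local algorithms. These include all $\ell_p$ contractions with bounded messages and a factor independent of the graph. They also include all algorithms with finitely many message values and a unique fixed point on each model, whatever their speed. We show that a stable algorithm with error at most $\epsilon$ on all trees must be within $\epsilon$ of \emph{every} BP fixed point on every graph (Theorem \ref{thm:transfer} and Corollary \ref{cor:main}). It therefore cannot be exact on trees if BP has two fixed points with different beliefs on even one model in its class. For the spin glass model the resulting bound is attained (Theorem \ref{thm:optimal}).

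Our second result shows that the choice of metric nevertheless matters a great deal. Consider spin glass models with degrees at most $d=b+1$ and couplings at most $J$, and let $\theta=\tanh J$. Suppose a contraction with factor $\gamma$ must be exact on all such trees with at most $n$ nodes. For algorithms whose message dimension, message range and Lipschitz constants are bounded independently of $n$, the least possible value of $1/(1-\gamma)$ behaves as follows.

\begin{center}
\begin{tabular}{l|ccc}
 & $\theta<1/b$ & $1/b<\theta<1/\sqrt b$ & $\theta>1/\sqrt b$\\ \hline
maximum metric & $O(1)$ & $n^{\Omega(1)}$ & $n^{\Omega(1)}$\\
Euclidean metric & $O(1)$ & unbounded, but $O(\log n)$ & $n^{\Omega(1)}$
\end{tabular}
\end{center}

The first column is achieved by BP. The other entries are Theorems \ref{thm:construction} and \ref{thm:rate}. The logarithmic bound is achieved by a variant of CCBP that sends two numbers per message and uses one of them to tune its weights. It reaches the Kesten--Stigum threshold $b\theta^2=1$ \cite{ks}, which is the limit for every $\ell_p$ metric.

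Earlier work mostly gives sufficient conditions for convergence. Ihler et al.\ (2005) and Mooij and Kappen (2007) showed that BP is a contraction when the couplings are weak \cite{ihler,mk}. Frey and Koetter (2001), Jian and Pfister (2014) and Felzenszwalb and Svaiter (2019) obtained contractions by attenuating messages \cite{fk,jp,fs}. Yuille (2002) and Shin (2014) gave convergent methods that keep the fixed points of BP, so they are exact on trees but give up uniqueness \cite{yuille,shin}. The tree-reweighted free energy of Wainwright et al.\ (2005) is convex and exact on trees, but its weights come from spanning trees of the whole graph \cite{wjw}.

Weiss (2000) and Tatikonda and Jordan (2002) analyzed BP through its computation tree \cite{weiss,tj}. Their method gives our first result in the maximum metric, where distant nodes have exponentially small influence on the fixed point. It does not apply to a Euclidean contraction. The $b^t$ nodes at distance $t$ can carry a perturbation of norm $b^{t/2}$, and a factor $\gamma^t$ need not cancel it. Bounding the sensitivity of the marginals does not work either, since it gives nothing below the Kesten--Stigum threshold. We know of no earlier lower bound that covers this case.

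Our proof instead assembles fixed points on many different trees into an approximate fixed point on a graph with cycles. It combines four known tools: covering graphs \cite{angluin}, the classification of subtrees into finitely many types \cite{cp}, distributional fixed points of tree recursions \cite{ab}, and Bowen's construction of finite graphs from rational weights \cite{bowen}. Our algorithm divides each edge between its endpoints, as in the uniqueness condition of Heskes (2004) \cite{heskes}. Its analysis adapts a level set argument from graph orientation \cite{kkps,sw}. Berger et al.\ (2005) found a related transition at $b\theta^2=1$ for Glauber dynamics on trees \cite{bkmp}.

Section \ref{sec:background} fixes notation. Section \ref{sec:stable} proves the lower bound for stable algorithms. Section \ref{sec:tuning} presents the new algorithm and the lower bounds on its rate. Section \ref{sec:discussion} describes what remains open.

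\section{Background}\label{sec:background}

\subsection{Graphical Models and Belief Propagation}

A \emph{model} consists of a finite simple graph $G=(V,E)$ and positive potentials $\phi_i$ and $\psi_{ij}$ over a finite label set $\Omega$. It defines the distribution
\[
\mathbb P(x)\propto\prod_{i\in V}\phi_i(x_i)\prod_{\{i,j\}\in E}\psi_{ij}(x_i,x_j).
\]
Let $N(i)$ be the set of neighbors of $i$. A \emph{BP fixed point} is a family of positive functions $\nu_{ij}$ on $\Omega$, one for each directed edge, such that
\[
\nu_{ij}(x_j)\propto\sum_{x_i}\phi_{i\backslash j}(x_i)\,\psi_{ij}(x_i,x_j),
\qquad\text{where}\quad
\phi_{i\backslash j}=\phi_i\prod_{k\in N(i)\backslash j}\nu_{ki}.
\]
Its belief at $j$ is the distribution $\beta^\nu_j\propto\phi_j\prod_{i\in N(j)}\nu_{ij}$. On a tree the fixed point is unique up to scaling, and its beliefs are the marginals. The max-product version replaces the sum by a maximum and the marginals by normalized max-marginals.

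With uniform weights, CCBP raises each incoming message $\nu_{ki}$ in the update to the power $\gamma/(|N(i)|-1)$, where $0<\gamma<1$. Both versions of the resulting operator are $\gamma$-contractions for the largest absolute difference between logarithms of messages \cite{gf}.

\subsection{Spin Glass Model}

Here $\Omega=\{-1,1\}$ and $\mathbb P(x)\propto\exp\big(\sum_iy_ix_i+\sum_{\{i,j\}}\lambda_{ij}x_ix_j\big)$. We describe a belief or a marginal by its mean, and we measure errors in the mean. Writing $\nu_{ij}(x)\propto e^{u_{ij}x}$, the sum-product equations become
\begin{equation}\label{eq:bp}
u_{ij}=f_{\lambda_{ij}}\Big(y_i+\sum_{k\in N(i)\backslash j}u_{ki}\Big),
\qquad f_\lambda(a)=\artanh(\tanh\lambda\,\tanh a),
\end{equation}
and the belief at $j$ is $\tanh(y_j+\sum_iu_{ij})$. We have $|f_\lambda|\le|\lambda|$ and $|f'_\lambda|\le|\tanh\lambda|$. For $\lambda\neq0$, the slope $|f'_\lambda(a)|$ is strictly increasing in $|\lambda|$ and strictly decreasing in $|a|$.

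Fix $d\ge3$ and $J>0$, and put $b=d-1$ and $\theta=\tanh J$. Let $\mathcal S(d,J)$ be the class of spin glass models with degrees at most $d$, couplings $|\lambda_{ij}|\le J$ and arbitrary fields $y_i$. If $b\theta<1$, then \eqref{eq:bp} is a $b\theta$-contraction on this class in every $\ell_p$ norm. If $b\theta>1$, the equation $u=f_J(bu)$ has a unique positive solution $u^\star$, and we set
\[
m^\star=\tanh(du^\star).
\]
In that case the complete graph $K_{d+1}$ with $y\equiv0$ and $\lambda\equiv J$ has BP fixed points $u\equiv\pm u^\star$, whose beliefs are $\pm m^\star$.

\section{Stable Message Passing}\label{sec:stable}

Throughout this section, $\mathcal C$ is the class of all models with degrees at most $d$, pairwise potentials from some fixed set, and arbitrary unary potentials. The class $\mathcal S(d,J)$ is an example.

\subsection{Local Algorithms}

Let $(\mathcal X,\rho)$ be a metric space of messages, and let $\mu$ assign a message $\mu_{ij}\in\mathcal X$ to each directed edge. The \emph{view} of node $i$ consists of $\phi_i$ and the unordered list of triples $(\psi_{ik},\mu_{ki},\mu_{ik})$ for $k\in N(i)$.

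\begin{defn}
A \emph{local algorithm} consists of an operator $S$ and beliefs $\beta_i$. The message $(S\mu)_{ij}$ is a function of the view of $i$ with the triple for $j$ marked. The belief $\beta_i(\mu)$ is a function of the view of $i$. The same functions are used at all nodes of all models, and they are continuous in the messages.
\end{defn}

Unlike in BP, the message from $i$ to $j$ may depend on its own previous value and on the message from $j$ to $i$. For $1\le p\le\infty$, let $\rho_p(\mu,\mu')$ be the $\ell_p$ norm of the vector of distances $\rho(\mu_{ij},\mu'_{ij})$.

\begin{defn}\label{def:stable}
A local algorithm is \emph{stable} on $\mathcal C$ if it has exactly one fixed point $\mu^\star$ on each model, and if for every finite set $P$ of potentials the following hold uniformly over the models in $\mathcal C$ with potentials from $P$.
\begin{enumerate}
\item[(a)] \emph{Bounded messages.} All the messages $\mu^\star_{ij}$ lie in one compact set $\mathcal X_P$.
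\item[(b)] \emph{Small residuals give small errors.} For every $\epsilon>0$ there is $\delta>0$ such that, for every $\mu$, the residuals $r_{ij}=\rho(\mu_{ij},(S\mu)_{ij})$ and errors $e_{ij}=\rho(\mu_{ij},\mu^\star_{ij})$ satisfy
\[
\sum r_{ij}\le\delta\implies\max e_{ij}\le\epsilon,
\qquad\qquad
\max r_{ij}\le\delta\implies\mean e_{ij}\le\epsilon .
\]
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:stable}
A local algorithm is stable in each of the following cases.
\begin{enumerate}
\item $\mathcal X$ is complete, condition (a) holds, and for some $p$ and $\gamma<1$ the operator $S$ is a $\gamma$-contraction in $\rho_p$ on every model.
\item $\mathcal X$ is finite and every model has exactly one fixed point.
\end{enumerate}
\end{prop}
\begin{proof}
In the first case the fixed point is unique by Banach's theorem, and $\|e\|_p\le\|r\|_p+\gamma\|e\|_p$. Comparing the $\ell_p$ norm with sums, means and maxima gives
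\begin{equation}\label{eq:errorbound}
\max e_{ij}\le\frac{\sum r_{ij}}{1-\gamma},\qquad\qquad\mean e_{ij}\le\frac{\max r_{ij}}{1-\gamma}.
\end{equation}
In the second case, take $\delta$ smaller than every nonzero distance in $\mathcal X$. Either hypothesis in (b) then forces $\mu=\mu^\star$.
\end{proof}

CCBP with uniform weights falls under the first case with $p=\infty$. Condition (a) holds because $\rho_\infty(\mathbf 1,\mu^\star)\le\rho_\infty(\mathbf 1,S\mathbf 1)/(1-\gamma)$, and the right side is bounded in terms of $P$.

\subsection{Branches and Covers}

Fix a stable algorithm, a model in $\mathcal C$ with graph $G$, and a BP fixed point $\nu$ of this model. We first describe a family of trees whose exact marginals are the beliefs of $\nu$.

\begin{defn}
A \emph{branch over} the directed edge $(i,j)$ is a finite rooted tree model of one of two kinds.
\begin{enumerate}
\item A single node with potential $\phi_{i\backslash j}$, scaled in any fixed way.
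\item A root with potential $\phi_i$ that is joined, for each $k\in N(i)\backslash j$, to the root of a branch over $(k,i)$ by an edge with potential $\psi_{ki}$.
\end{enumerate}
\end{defn}

Let $\mathcal B_{ij}$ be the set of branches over $(i,j)$. For $A\in\mathcal B_{ij}$ and $A'\in\mathcal B_{ji}$, let $A|A'$ be the tree obtained by joining their roots with an edge of potential $\psi_{ij}$. Let $\sigma(A,A')$ be the pair of messages on this edge at the algorithm's fixed point, with the message leaving $A$ listed first. The distance between two pairs is the larger of the two coordinate distances.

All these trees use potentials from one finite set $P$. By continuity and the compactness of $\mathcal X_P$, there is a function $\omega$, with $\omega(t)\to0$ as $t\to0$, that has the following property. If a view has its messages in $\mathcal X_P$ and each is moved by at most $t$, then the belief and each updated message move by at most $\omega(t)$.

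The next lemma says that, to any given precision, the algorithm distinguishes only finitely many kinds of branches.

\begin{lemma}\label{lem:types}
For every $\epsilon>0$, each set $\mathcal B_{ij}$ can be partitioned into finitely many \emph{types} with the following property. If $A,B\in\mathcal B_{ij}$ have the same type and $A',B'\in\mathcal B_{ji}$ have the same type, then $\sigma(A,A')$ and $\sigma(B,B')$ are within distance $\epsilon$.
\end{lemma}
\begin{proof}
By the first implication in Definition \ref{def:stable}(b), we can choose $0<t\le\epsilon/4$ so that a total residual of at most $2d\,\omega(t)$ forces every error to be at most $\epsilon/4$. Partition $\mathcal X_P\times\mathcal X_P$ into finitely many cells of diameter at most $t$. Define the type of $A\in\mathcal B_{ij}$ to be the set of cells that contain $\sigma(A,C)$ for some $C\in\mathcal B_{ji}$.

Since $A$ and $B$ have the same type, there is a branch $C$ for which $\sigma(B,C)$ and $\sigma(A,A')$ lie in the same cell. Define messages $\mu$ on $B|A'$ as follows. Each node of $B$ sends the messages that it sends at the fixed point on $B|C$. Each node of $A'$ sends the messages that it sends at the fixed point on $A|A'$.

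Every node other than the two roots has the same view as before, so its outgoing messages have zero residual. In the view of each root, one incoming message has moved by at most $t$. The total residual is therefore at most $2d\,\omega(t)$, and $\mu$ is within $\epsilon/4$ of the fixed point on $B|A'$ at every edge. Hence $\sigma(B,A')$ is within $\epsilon/4+t\le\epsilon/2$ of $\sigma(A,A')$. The same argument on the other side of the edge shows that $\sigma(B,B')$ is within $\epsilon/2$ of $\sigma(B,A')$.
\end{proof}

An \emph{$M$-fold cover} of $G$ has $M$ copies of each node and, for each edge $\{i,j\}$, a perfect matching between the copies of $i$ and the copies of $j$. It inherits the potentials of $G$ and belongs to $\mathcal C$. Copying messages from $G$ to a cover preserves views. Thus the algorithm's unique fixed point on the cover is the copy of its fixed point on $G$.

A recursion on a finite set need not have a solution on $G$, but it always has one on some cover.

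\begin{lemma}\label{lem:cover}
For each directed edge of $G$, let $Q_{ij}$ be a finite nonempty set and let $F_{ij}:\prod_{k\in N(i)\backslash j}Q_{ki}\to Q_{ij}$ be any map. Then some finite cover of $G$ has a labeling $q$ of its directed edges such that, whenever $(v,v')$ is a copy of $(i,j)$,
\[
q_{vv'}=F_{ij}\big((q_{v''v})_{v''\in N(v)\backslash v'}\big)\in Q_{ij}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:cover}.
\end{proof}

\subsection{Error on Trees}

We now apply Lemma \ref{lem:cover} to the recursion that builds a branch from its subbranches. The result holds for sum-product and for max-product fixed points, and for any norm on beliefs.

\begin{thm}\label{thm:transfer}
Consider a local algorithm that is stable on $\mathcal C$. Let $\mu^\star$ be its fixed point on a model in $\mathcal C$, let $\nu$ be any BP fixed point of that model, and let $a$ be a node. For every $\eta>0$ there is a tree model in $\mathcal C$ with a node at which the exact marginal is $\beta^\nu_a$ and the algorithm's belief is within $\eta$ of $\beta_a(\mu^\star)$.
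\end{thm}
\begin{proof}
We may assume that $a$ is not isolated. Let $\epsilon>0$ be small and take the types from Lemma \ref{lem:types}.

\emph{A finite recursion.} As $D$ increases, the set of types of branches of depth at most $D$ can only grow. So there is a $D$, smaller than the total number of types over all directed edges, for which depth $D+1$ gives no new type on any edge. Let $Q_{ij}$ be the set of types of branches in $\mathcal B_{ij}$ of depth at most $D$. Choose a representative $A(q)$ of depth at most $D$ for each $q\in Q_{ij}$. Let $F_{ij}((q_k)_k)$ be the type of the branch of the second kind with subbranches $A(q_k)$. This type lies in $Q_{ij}$ by the choice of $D$. Take a cover and a labeling $q$ from Lemma \ref{lem:cover}, and suppose the cover is $M$-fold.

\emph{One tree for each node.} Let $v$ be a copy of $i$. Form a tree $T_v$ by taking a center with potential $\phi_i$ and joining it to the branches $A(q_{v'v})$ for $v'\in N(v)$, using the pairwise potentials at $i$. By induction on depth, the BP message leaving any branch over $(k,i)$ is proportional to $\nu_{ki}$. The exact marginal at the center of $T_v$ is therefore $\beta^\nu_i$.

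\emph{An approximate fixed point on the cover.} Let $\mu_{vv'}$ be the message that the center of $T_v$ sends to $A(q_{v'v})$ at the algorithm's fixed point on $T_v$. By the definition of $F$ and of the labeling,
\[
T_v=B\,|\,A(q_{v'v})\qquad\text{and}\qquad T_{v'}=A(q_{vv'})\,|\,B',
\]
where $B$ has type $q_{vv'}$ and $B'$ has type $q_{v'v}$. By Lemma \ref{lem:types}, $\mu_{v'v}$ is within $\epsilon$ of the message that the center of $T_v$ receives from $A(q_{v'v})$. So the view of $v$ under $\mu$ is within $\epsilon$ of the view of the center of $T_v$, and their outgoing messages are equal. It follows that every residual of $\mu$ is at most $\omega(\epsilon)$.

\emph{Comparison with $\mu^\star$.} By the second implication in Definition \ref{def:stable}(b), the mean error of $\mu$ is at most some $\epsilon'$ that tends to zero with $\epsilon$, regardless of $M$. The total error is then at most $2|E|M\epsilon'$. The $M$ copies of $a$ have disjoint sets of incident edges, so one copy $v$ has total error at most $2|E|\epsilon'$ in its view. The fixed point on the cover is the copy of $\mu^\star$. Hence the view of the center of $T_v$ is within $\epsilon+2|E|\epsilon'$ of the view of $a$ under $\mu^\star$. The two beliefs differ by at most $\omega(\epsilon+2|E|\epsilon')$, which is less than $\eta$ when $\epsilon$ is small.
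\end{proof}

Define the \emph{tree error} of an algorithm to be the supremum, over all nodes of all tree models in $\mathcal C$, of the distance between the belief and the exact marginal. Letting $\eta\to0$ gives the following.

\begin{cor}\label{cor:main}
The tree error of a stable algorithm is at least $\|\beta_a(\mu^\star)-\beta^\nu_a\|$ for every model in $\mathcal C$, every node $a$ and every BP fixed point $\nu$. In particular, it is at least half the distance between the beliefs of any two BP fixed points at the same node.
\end{cor}

For max-product on the spin glass model, the function $f_J$ is replaced by truncation to $[-J,J]$. Then $u\equiv\pm J$ are both fixed points on $K_{d+1}$. So no stable algorithm computes exact max-marginals on all trees in $\mathcal S(d,J)$, however small $J$ is. For sum-product we can identify the optimal error.

\begin{thm}\label{thm:optimal}
If $b\theta>1$, the minimum sum-product tree error over all stable algorithms on $\mathcal S(d,J)$ is $m^\star$. It is attained by a contraction in the maximum metric that sends one number per message.
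\end{thm}
\begin{proof}
The lower bound is Corollary \ref{cor:main} applied to the fixed points $\pm u^\star$ on $K_{d+1}$.

For the upper bound, let $\kappa=f_J'(bu^\star)$ and $\gamma=b\kappa$. The function $f_J$ is strictly concave on $[0,\infty)$ and vanishes at zero. Therefore $\gamma<1$, and its tangent at $bu^\star$ gives $f_J(x)\le\kappa x+(1-\gamma)u^\star$ for $x\ge0$. By the monotonicity of the slopes, for $|\lambda|\le J$,
\[
|f_\lambda(a)-f_\lambda(a')|\le2f_J\big(|a-a'|/2\big)\le\kappa|a-a'|+2(1-\gamma)u^\star .
\]
Define the average of the two Lipschitz envelopes of $f_\lambda$ by
\[
g_\lambda(a)=\tfrac12\inf_{a'}\big\{f_\lambda(a')+\kappa|a-a'|\big\}+\tfrac12\sup_{a'}\big\{f_\lambda(a')-\kappa|a-a'|\big\}.
\]
This function is $\kappa$-Lipschitz, takes values in $[-J,J]$, and satisfies $|g_\lambda-f_\lambda|\le(1-\gamma)u^\star$. Replacing $f$ by $g$ in \eqref{eq:bp} gives a $\gamma$-contraction in the maximum metric, which is stable by Proposition \ref{prop:stable}.

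On a tree, each message at its fixed point is within $u^\star$ of the BP message. This follows by induction from the leaves, since $\kappa bu^\star+(1-\gamma)u^\star=u^\star$. Put $H=y_j+\sum_iu_{ij}$. The exact mean at $j$ lies between $\tanh(H-du^\star)$ and $\tanh(H+du^\star)$. This interval has length at most $2m^\star$, and we take its midpoint as the belief.
\end{proof}

As $J\to\infty$ we have $m^\star\to1$, which is the error of always reporting the uniform distribution. The error of CCBP approaches twice this value.

\begin{exmp}
Take the path on nodes $1,2,3$ with couplings $J$ and fields $y=(-(1+\gamma)J/2,\,0,\,J)$. The message from $2$ to $1$ is $J-O(1)$ for BP and $\gamma J-O(1)$ for CCBP with uniform weights. For fixed $\gamma<1$, as $J\to\infty$ the exact mean at node $1$ tends to $1$ while the CCBP belief tends to $-1$.
\end{exmp}

\section{Self-Tuning Weights}\label{sec:tuning}

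When $b\theta>1$, a contraction with bounded messages must fail on some tree. In this section we study how large a tree it can solve. Since a poor rate can be hidden by rescaling the messages, we fix their scale.

\begin{defn}
A local algorithm for spin glass models is \emph{$L$-regular of dimension $h$}, where $L\ge1$, if $\mathcal X$ is a closed subset of $[-L,L]^h$ with the Euclidean distance, and each updated message and belief at a node $i$ is $L$-Lipschitz in $y_i$ and in each message of the view.
\end{defn}

\subsection{Message Passing Operator}

The idea comes from the Euclidean norm of the BP update at one node. With all messages on the same scale, this norm can be $b\theta$. Now suppose a tree is oriented toward a root, and upward messages are stored on a much larger scale than downward ones. Only two effects remain significant: the children act on the parent, and the parent acts on the children. Each has norm at most $\theta\sqrt b$. Our algorithm finds an approximate orientation by a second contraction. Where this fails, it reduces the weights as CCBP does.

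Assume $b\theta^2<1$. Choose $\Lambda>1$ and then $\eta\in(0,1]$, depending only on $d$ and $J$, so that
\[
\gamma_0:=\theta\Lambda^\eta\big(\sqrt b+b/\Lambda\big)<1 .
\]
Given $n\ge2$, let $R=\lceil(2/\eta)\ln n\rceil$ and $\epsilon=\eta/(2R)$. The damping parameter $\alpha\in(0,1]$ is chosen in Lemma \ref{lem:contraction}.

A message is a pair $(c_{ij},v_{ij})\in[0,1]\times[-\Lambda J,\Lambda J]$. The number $c_{ij}$ is the share of the edge $\{i,j\}$ taken by node $i$. The quantity $\Lambda^{-c_{ij}}v_{ij}$ plays the role of $u_{ij}$. Let $\Pi$ be the Euclidean projection onto $\{c\ge0:\sum_jc_j\le1\}$, and let $\clip$ denote truncation to $[-J,J]$.

\begin{defn}\label{def:operator}
The operator $S:(c,v)\mapsto(c',v')$ acts at node $i$ in three steps.
\begin{enumerate}
\item Update the shares by $(c'_{ij})_{j\in N(i)}=\Pi\big[\big((1-\epsilon)(1-c_{ji})\big)_{j\in N(i)}\big]$.
\item Let $W_i$ be the matrix indexed by $N(i)$ with zero diagonal and $(W_i)_{jk}=|\tanh\lambda_{ij}|\,\Lambda^{c'_{ij}-c_{ki}}$ for $j\ne k$. Set $w_i=\gamma_0/\max\{\gamma_0,\|W_i\|\}$, where $\|\cdot\|$ is the spectral norm.
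\item Set $v'_{ij}=(1-\alpha)v_{ij}+\alpha\hat v_{ij}$, where
\[
\hat v_{ij}=\Lambda^{c'_{ij}}\clip f_{\lambda_{ij}}\Big(y_i+w_i\sum_{k\in N(i)\backslash j}\Lambda^{-c_{ki}}v_{ki}\Big).
\]
\end{enumerate}
The belief at node $i$ is $\tanh\big(y_i+\sum_{k\in N(i)}\Lambda^{-c_{ki}}v_{ki}\big)$.
\end{defn}

On a $d$-regular graph with $|\lambda|\equiv J$, the shares converge to $1/d$ and the weights converge to $\min\{1,\gamma_0/(b\theta)\}$. Up to the factor $1/\theta$ and the cap at one, these are the uniform weights of CCBP. We will see that on trees with at most $n$ nodes the weights converge to one.

\subsection{Convergence}

\begin{lemma}\label{lem:contraction}
There is a choice of $\alpha$ for which $S$ is a $\gamma$-contraction in $\rho_2$, with $1/(1-\gamma)=O(\log n)$, on every spin glass model with degrees at most $d$. The couplings, the fields and the size of the graph are arbitrary.
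\end{lemma}
\begin{proof}
Compare two families of messages, and let $x$ and $z$ be the Euclidean norms of the differences in $c$ and in $v$. Let $x'$ and $z'$ be these norms after one update. Each directed edge enters exactly one node and leaves exactly one node. Thus a Euclidean Lipschitz bound from the incoming to the outgoing values at every node gives the same bound on the whole graph. Since $\Pi$ is nonexpansive, $x'\le(1-\epsilon)x$.

With the incoming shares held fixed, the bound $|f'_\lambda|\le|\tanh\lambda|$ gives
\[
|\Delta\hat v_{ij}|\le w_i\sum_k(W_i)_{jk}\,|\Delta v_{ki}|,
\]
and $w_i\|W_i\|\le\gamma_0$. Now hold the incoming values $v_{ki}$ fixed instead. The quantities $\Lambda^{c'_{ij}}$, $\Lambda^{-c_{ki}}$ and $w_i$ are bounded Lipschitz functions of the incoming shares, and $\clip f_\lambda$ is bounded by $J$ and $1$-Lipschitz. So the vector $(\hat v_{ij})_j$ is $L_0$-Lipschitz in the incoming shares, for some $L_0\ge1$ that depends only on $d$ and $J$. Altogether $\|\Delta\hat v\|_2\le\gamma_0z+L_0x$.

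Put $g=1-\gamma_0$. Then $z'\le(1-\alpha g)z+\alpha g\,(L_0x/g)$, and by convexity of the square,
\[
z'^2\le(1-\alpha g)z^2+\alpha L_0^2x^2/g .
\]
Take $\alpha=\epsilon g/(2L_0^2)$. Since $\alpha g\le\epsilon/2$,
\[
x'^2+z'^2\le(1-\epsilon/2)x^2+(1-\alpha g)z^2\le(1-\alpha g)(x^2+z^2).
\]
We may take $\gamma=\sqrt{1-\alpha g}$, which gives $1/(1-\gamma)\le2/(\alpha g)=O(\log n)$.
\end{proof}

\subsection{Characterization of Beliefs}

We first show that on a tree the two endpoints of each edge take almost all of it between them.

\begin{lemma}\label{lem:shares}
At the fixed point on a tree with at most $n$ nodes, $c_{ij}+c_{ji}>1-\eta$ for every edge.
\end{lemma}
\begin{proof}
For an edge $e=\{i,j\}$, let $\delta_e=1-c_{ij}-c_{ji}$. The optimality conditions for $\Pi$ give numbers $\pi_i\ge0$ such that
\[
c_{ij}=\max\{0,\,(1-\epsilon)(1-c_{ji})-\pi_i\},
\]
and such that $\sum_jc_{ij}=1$ whenever $\pi_i>0$. Note that $1-c_{ji}=\delta_e+c_{ij}$ lies in $[0,1]$. It follows that
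\begin{equation}\label{eq:prices}
\pi_i\ge\delta_e-\epsilon\ \text{ for every edge $e$ at $i$},\qquad\qquad
\pi_i\le\delta_e\ \text{ if }c_{ij}>0 .
\end{equation}

Let $E_t=\{e:\delta_e\ge\eta-t\epsilon\}$, and let $V_t$ be the set of endpoints of these edges. Suppose $0\le t<R$. By \eqref{eq:prices}, every $i\in V_t$ has $\pi_i\ge\eta-(t+1)\epsilon\ge\eta/2$. Its shares therefore sum to one, and they are supported on edges in $E_{t+1}$. Since $E_t$ is a forest,
\[
|E_t|\le|V_t|=\sum_{i\in V_t}\sum_{j\in N(i)}c_{ij}\le\sum_{e\in E_{t+1}}(1-\delta_e)\le(1-\eta/2)\,|E_{t+1}| .
\]
If $E_0$ were nonempty, we would get $|E_R|\ge(1-\eta/2)^{-R}\ge e^{\eta R/2}\ge n$. This is impossible because the tree has fewer than $n$ edges.
\end{proof}

\begin{lemma}\label{lem:weights}
At the fixed point on a tree in $\mathcal S(d,J)$ with at most $n$ nodes, $w_i=1$ for every node.
\end{lemma}
\begin{proof}
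For a vector $s$ indexed by $N(i)$, let $U(s)$ be the matrix with zero diagonal and other entries $\Lambda^{s_j+s_k-1}$. At the fixed point $c'=c$, and Lemma \ref{lem:shares} gives $-c_{ki}\le c_{ik}-1+\eta$. So $W_i\le\theta\Lambda^\eta U(s)$ entrywise, where $s_j=c_{ij}$.

The vector $s$ is a convex combination of zero and the coordinate vectors. The entries of $U$ are convex in $s$, and the spectral norm is monotone on nonnegative matrices. It therefore suffices to bound $\|U\|$ at these extreme points. At zero the norm is at most $b/\Lambda$. At a coordinate vector, $U$ is the adjacency matrix of a star with at most $b$ edges plus a matrix of norm at most $b/\Lambda$. Hence $\|W_i\|\le\theta\Lambda^\eta(\sqrt b+b/\Lambda)=\gamma_0$.
\end{proof}

\begin{thm}\label{thm:construction}
Suppose $b\theta^2<1$. There are constants $L$ and $C$, depending only on $d$ and $J$, such that for every $n\ge2$ the algorithm in Definition \ref{def:operator} has the following properties.
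\begin{enumerate}
\item It is $L$-regular of dimension two.
\item It is a contraction in $\rho_2$ with factor $1-1/(C\log n)$ on every spin glass model with degrees at most $d$.
\item Its fixed point gives the exact marginals on every tree in $\mathcal S(d,J)$ with at most $n$ nodes.
\end{enumerate}
\end{thm}
\begin{proof}
The range of the messages and the Lipschitz bounds in the proof of Lemma \ref{lem:contraction} do not depend on $n$. The update is $\Lambda$-Lipschitz in $y_i$, and the belief is Lipschitz by inspection. This proves the first claim, and the second is Lemma \ref{lem:contraction}.

At the fixed point on a tree as in the third claim, $v=\hat v$ and $w_i=1$ by Lemma \ref{lem:weights}. The truncation is inactive because $|f_\lambda|\le|\lambda|\le J$. So $u_{ij}=\Lambda^{-c_{ij}}v_{ij}$ solves \eqref{eq:bp}, and the beliefs are those of BP.
\end{proof}

\subsection{Lower Bounds on the Rate}

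The next theorem shows that the threshold and the metric in Theorem \ref{thm:construction} cannot be improved, and that the dependence on $n$ cannot be removed when $b\theta>1$.

\begin{thm}\label{thm:rate}
Suppose an $L$-regular algorithm of dimension $h$ is a $\gamma$-contraction in $\rho_p$ on every model in $\mathcal S(d,J)$, and gives the exact marginals on all trees in this class with at most $n$ nodes. The following hold as $n\to\infty$, with constants that depend only on $d$, $J$, $L$ and $h$.
\begin{enumerate}
\item If $\tau:=\log_b\theta+\max\{1/p,\,1-1/p\}$ is positive, then $1/(1-\gamma)=\Omega(n^\tau)$.
\item If $b\theta>1$, then $1/(1-\gamma)=\Omega\big((\log\log n)^{1/(4h)}\big)$.
\end{enumerate}
\end{thm}

For $p=\infty$ the exponent $\tau$ is positive exactly when $b\theta>1$. If $b\theta^2>1$, it is positive for every $p$.

\begin{proof}
The second claim is a quantitative form of Theorem \ref{thm:transfer} and is proved in Appendix \ref{app:size}.

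For the first claim, put $K=1/(1-\gamma)$. Changing the fields by $\Delta y$ changes $S\mu$ by at most $dL\|\Delta y\|_p$ in $\rho_p$. So it changes the fixed point by at most $dLK\|\Delta y\|_p$. Each view contains at most $2d$ messages, and each message belongs to two views. The map from fields to beliefs is therefore Lipschitz in $\ell_p$ with constant $L+2d^2L^2K\le3d^2L^2K$.

Take the complete $b$-ary tree with couplings $J$ and depth $D$, where $D$ is the largest integer with $b^{D+1}\le n$. The algorithm is exact on this tree for all fields. At $y=0$, the derivative of the exact mean at $i$ with respect to $y_j$ is the covariance $\theta^{\mathrm{dist}(i,j)}$. A unit perturbation at the root therefore produces a response of norm at least $\theta^Db^{D/p}$ at the leaves. A unit perturbation at every leaf has norm $b^{D/p}$ and produces the response $(b\theta)^D$ at the root. These two bounds give
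\[
3d^2L^2K\ge b^{\tau D}\ge(n/b^2)^\tau.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

The inexactness of CCBP on trees is shared by every local algorithm with bounded messages and a uniform contraction factor, once the class of models allows BP fixed points with different beliefs. The maximum metric carries a further cost that can be avoided. Consider regular algorithms with $1/b<\theta<1/\sqrt b$. In the maximum metric, exactness for all trees can be guaranteed only up to a size polynomial in $1/(1-\gamma)$. In the Euclidean metric it can be guaranteed up to an exponential size.

The results have limits. The lower bounds concern the worst node, and they do not bound the mean square error over a tree. They do not cover algorithms that are given global information about the graph, such as a spanning tree. On graphs with cycles, we prove that the new algorithm converges but give no bound on its error.

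Three questions remain open. First, in the middle range of $\theta$ the best Euclidean value of $1/(1-\gamma)$ lies between a power of $\log\log n$ and $O(\log n)$, and we do not know its order. Second, we have not determined whether a logarithmic bound holds at $b\theta^2=1$. Third, Lemma \ref{lem:types} needs bounded messages. We do not know whether a Euclidean contraction with unbounded messages and a fixed factor can be exact on all trees below the Kesten--Stigum threshold.

\appendix

\section{Finite Recursions on Covers}\label{app:cover}

In this appendix we prove Lemma \ref{lem:cover}. We first solve the recursion in distribution. We then pass to a finite graph in the manner of \cite[Section 4]{bowen}.

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $\xi_{ij}$ be a probability distribution on $Q_{ij}$ for each directed edge. Replace each $\xi_{ij}$ by the law of $F_{ij}$ applied to independent samples from the distributions $\xi_{ki}$, for $k\in N(i)\backslash j$. This is a continuous map from a product of simplices to itself. By Brouwer's theorem it has a fixed point, which we again call $\xi$.

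For a node $i$ and a tuple $q\in\prod_{k\in N(i)}Q_{ki}$, put $z_i(q)=\prod_k\xi_{ki}(q_k)$. We write $F_{ij}(q)$ for the value of $F_{ij}$ on the coordinates other than $j$. For every edge $\{i,j\}$ and every pair $(s,t)\in Q_{ij}\times Q_{ji}$,
\begin{equation}\label{eq:balance}
\sum_{q\,:\,F_{ij}(q)=s,\ q_j=t}z_i(q)=\sum_{q\,:\,F_{ji}(q)=t,\ q_i=s}z_j(q),
\end{equation}
because both sides equal $\xi_{ij}(s)\,\xi_{ji}(t)$.

Regard \eqref{eq:balance}, together with $z\ge0$ and $\sum_qz_i(q)=1$, as linear constraints on $z$. They have integer coefficients and a real solution, so they have a rational solution $z$. Let $M$ be a common denominator. Make $M$ copies of each node $i$, and assign the tuple $q$ to exactly $Mz_i(q)$ of them.

Say that a copy with tuple $q$ \emph{sends} $F_{ij}(q)$ and \emph{expects} $q_j$ in direction $j$. By \eqref{eq:balance}, the copies of $i$ that send $s$ and expect $t$ in direction $j$ are as numerous as the copies of $j$ that send $t$ and expect $s$ in direction $i$. Match these two sets. Doing this for all pairs $(s,t)$ and all edges gives an $M$-fold cover. Label each directed edge by the value that its tail sends. Every node then receives the labels that it expects, so the recursion holds.
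\end{proof}

\section{Size of the Trees}\label{app:size}

In this appendix we prove the second claim of Theorem \ref{thm:rate} by following the constants in Section \ref{sec:stable}. Put $K=1/(1-\gamma)$. All implied constants depend only on $d$, $J$, $L$ and $h$.

\begin{proof}[Proof of Theorem \ref{thm:rate}, second claim]
The algorithm is stable by Proposition \ref{prop:stable}. Let $G=K_{d+1}$ with $y\equiv0$ and $\lambda\equiv J$, and fix a node $a$. Of the two BP fixed points $\pm u^\star$, choose one whose belief is at distance at least $m^\star$ from $\beta_a(\mu^\star)$.

By regularity we can take $\omega(t)=2dLt$. By \eqref{eq:errorbound}, Lemma \ref{lem:types} holds with cells of diameter $t=\Theta(\epsilon/K)$, and the proof of Theorem \ref{thm:transfer} holds with $\epsilon'=K\omega(\epsilon)$. That proof yields a tree $T_v$ whose central belief is within $O(K\epsilon)$ of $\beta_a(\mu^\star)$. Choose $\epsilon=\Theta(1/K)$ so that this distance is less than $m^\star$. Then the algorithm is not exact on $T_v$, so $T_v$ has more than $n$ nodes.

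The cells have diameter $\Theta(K^{-2})$ and lie in $[-L,L]^{2h}$, so $O(K^{4h})$ of them suffice. A type is a set of cells. Hence the total number of types, and with it the depth $D$ in the proof of Theorem \ref{thm:transfer}, is at most $2^{O(K^{4h})}$. The tree $T_v$ has radius at most $D+1$, so it has at most $d^{D+2}$ nodes. Therefore $n<d^{D+2}$, which gives $\log\log n=O(K^{4h})$.
\end{proof}

\end{document}
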